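\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Simulating the Weisfeiler-Lehman Test with Graph Neural Networks by Rounding a Random Affine Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamand et al.\ (NeurIPS 2022) proved that a Graph Neural Network (GNN) with random weights can simulate the Weisfeiler-Lehman (WL) test on $n$-node graphs using labels of $O(\log n)$ bits and a ReLU combine function with $\polylog(n)$ units. Their proof depends on constant-depth threshold circuits that generate $\varepsilon$-biased sample spaces.

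We give a short, elementary proof of their theorem, including its depth-size tradeoff. The combine function applies a random affine map modulo a prime and rounds each coordinate to one bit. Its analysis needs only pairwise independence, and its ReLU implementation is long division. The resulting network has $O(\log^2 n)$ units.
\end{abstract}

\section{Introduction}\label{sec:intro}

A message passing Graph Neural Network (GNN) labels the nodes of a graph in rounds. In each round, a node aggregates the labels around it and feeds the result to a neural network, called the combine function, to obtain its next label. Xu et al.~\cite{xu} and Morris et al.~\cite{morris} showed that GNNs can distinguish precisely the graphs that the Weisfeiler-Lehman (WL) test~\cite{wl} distinguishes. Their simulations of the test use networks whose size is at least polynomial in the number of nodes $n$.

Aamand et al.~\cite{aamand} showed that random weights make far smaller networks possible. Their main theorem, which concludes Section~3 of their paper, performs a WL iteration with failure probability $1/\poly(n)$ using binary labels of length $O(\log n)$. The combine function is a ReLU network with $\polylog(n)$ hidden units, depth $O(\log n)$ and $O(\log n)$ bits of precision. For any integer $t\ge1$, it can instead be given depth $O(t)$ and $n^{O(1/t)}\polylog(n)$ hidden units. The proof rests on a substantial result from circuit complexity: Healy and Viola~\cite{hv} showed, through their circuits for finite field arithmetic, that any coordinate of an $\varepsilon$-biased vector can be computed from its seed in $\mathrm{TC}^0$.

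\paragraph{Our Results.}
We prove the whole of this theorem (Theorem~\ref{thm:main}) with no $\varepsilon$-biased spaces and no circuit complexity. The combine function is
\[
\phi(x)=\mathbf 1\big[(Ax+b)\bmod F>F/2\big],
\]
applied coordinatewise, where $F=\Theta(n)$ is a prime and the matrix $A$ and vector $b$ are uniformly random modulo $F$. The only outside fact we use is Bertrand's postulate, to choose $F$. The proof also replaces the unspecified polylogarithmic size by $O(\log^2 n)$; see Table~\ref{tbl:results}.

\begin{table}[t]
\caption{The two proofs compared. Each also needs a prime of suitable size.}
\label{tbl:results}
\centering\small
\begin{tabular}{lcccl}
\toprule
Construction & Label bits & Hidden units & Depth & Results relied on\\
\midrule
Aamand et al.~\cite{aamand} & $O(\log n)$ & $\polylog(n)$ & $O(\log n)$ & $\varepsilon$-bias in $\mathrm{TC}^0$~\cite{hv},\\
 & & & & triangular wave~\cite{tel}\\
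This paper & $O(\log n)$ & $O(\log^2 n)$ & $O(\log n)$ & None\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
From~\cite{aamand} we keep the overall plan: aggregate by summing, hash with inner products modulo a prime, and form a label from $O(\log n)$ independent bits, each of which separates two multisets with constant probability.

The closest work in technique is that of Thorup~\cite{thorup} on \emph{distinguishers}. These are random subsets on which any fixed nonzero vector has nonzero sum with constant probability, and they were used by Naor and Naor~\cite{nn} to build $\varepsilon$-biased spaces. Thorup showed that comparing a pairwise independent hash~\cite{cw} with a random threshold gives a distinguisher. Our Lemma~\ref{lem:separate} is a variant of his result, and we owe to him the observation that if two thresholds are separated by a single key, then one of them gives a nonzero sum. His proof estimates the expected gaps between sorted hash values. We fix the threshold and compare just two shifts of the hash, which reduces the proof to the isolation estimate of Valiant and Vazirani~\cite{vv}. Extracting digits layer by layer is a standard use of ReLUs; see, e.g., \cite{bhlm}. What we add is the two-shift argument, and the observation that a distinguisher of this kind can serve as the entire combine function.

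Later simulations of WL work in other models. Amir et al.~\cite{amir} obtained one-dimensional real labels with analytic non-polynomial activations, and Bravo et al.~\cite{bravo} gave a simple proof of that result. Kojelis and Lutz~\cite{kl} achieved integer weights assuming Schanuel's conjecture. These results do not apply to ReLU networks and do not give labels of $O(\log n)$ bits. Cui et al.~\cite{cui} use $O(\log n)$-bit messages and $O(\log n)$ random bits, but leave the local computation unrestricted. We know of no earlier proof of the theorem of~\cite{aamand} besides the original one.

\subsection{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
We follow the conventions of~\cite{aamand}. The neighborhood $\cN(v)$ contains $v$, collections indexed by nodes are multisets, and $[F]=\{0,\dots,F-1\}$. Graphs have at most $n$ nodes, where $n\ge2$. We write $\mathbf 1[\cdot]$ for the indicator of a condition. A ReLU network consists of hidden layers with activation $\ReLU(z)=\max(z,0)$, followed by an affine output layer. Its depth is the number of hidden layers.

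\paragraph{GNNs.}
All nodes start with the same label $h_v^{(0)}$. Iteration $k\ge1$ computes
\[
\cS_v^{(k)}=\sum_{w\in\cN(v)}h_w^{(k-1)},
\qquad
h_v^{(k)}=\phi^{(k)}\big(\cS_v^{(k)}\big).
\]
The combine function $\phi^{(k)}$ is a ReLU network shared by all nodes. Its weights are drawn from a distribution that may depend on $n$ but not on the graph. We write $\cH_v^{(k)}=\{h_w^{(k)}:w\in\cN(v)\}$ for the multiset of labels around $v$.

\paragraph{Weisfeiler-Lehman (WL) Test.}
The test starts from a constant labeling $\ell^{(0)}$. In iteration $k$ it chooses new labels so that $\ell_u^{(k)}=\ell_v^{(k)}$ exactly when $\{\ell_w^{(k-1)}:w\in\cN(u)\}=\{\ell_w^{(k-1)}:w\in\cN(v)\}$. Two graphs are compared by running the test on their disjoint union and checking whether they receive the same multiset of labels.

\paragraph{Simulating WL with GNNs.}
We use the success criterion of~\cite{aamand}.

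\begin{definition}[Successful iteration]\label{def:success}
Iteration $k$ is \emph{successful with failure probability $p$} if the following hold for every graph and all nodes $u,v$:
\begin{itemize}
\item Whenever $\cH_u^{(k-1)}=\cH_v^{(k-1)}$, we have $h_u^{(k)}=h_v^{(k)}$.
\item Given that $\cH_u^{(k-1)}\ne\cH_v^{(k-1)}$, we have $h_u^{(k)}\ne h_v^{(k)}$ with probability at least $1-p$.
\end{itemize}
\end{definition}

As in the proof in~\cite{aamand}, the probability is over the weights of the GNN, including those that produced the incoming labels. (Remark~\ref{rem:arbitrary} treats incoming labels that are fixed arbitrarily.) By a union bound, a suitable $p=1/\poly(n)$ yields a correct simulation of $\poly(n)$ iterations with high probability; see Proposition~\ref{prop:union}.

\subsection{Overview of Our Techniques}

Two different multisets of labels can collide when they are summed, or afterwards when the two sums are hashed. Both collisions are unlikely if $\phi$ has the following property: for any distinct multisets $X,Y$, with high probability $\sum_{x\in X}\phi(x)\ne\sum_{x\in Y}\phi(x)$. By independent repetition, it is enough to find one random bit that achieves this with constant probability.

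In~\cite{aamand}, this bit is obtained by hashing $x$ to an index, writing the index in binary, and evaluating an $\varepsilon$-biased generator at that index with a threshold circuit converted to ReLUs. We stop after the hashing step. We view the hash value as a point on a cycle of length $F$ and output the half of the cycle in which it lies.

To see why this works, suppose that $s$ points have different multiplicities in $X$ and $Y$, and rotate all hash values by about $F/(6s)$. With constant probability, exactly one of the $s$ points moves to the other half. The difference between the two sums then changes, so it is nonzero either before or after the rotation. Since rotating does not change the distribution of the hash function, the difference is nonzero with constant probability. The rotation appears only in the analysis, so the network does not need to know $s$.

\section{Construction: Polylogarithmic-size GNN via Rounding}\label{sec:construction}

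Fix a constant $c>0$ and let $p=n^{-c}$. Set $m=\lceil 9\ln(2/p)\rceil=O(\log n)$, and use Bertrand's postulate to pick a prime $F$ with $12n<F<24n$. Labels lie in $\{0,1\}^m$, and the initial label is the all-ones vector. Every sum $\cS_v^{(k)}$ therefore lies in $U=\{0,\dots,n\}^m$. For an integer $z$, let
\[
\rho(z)=\mathbf 1\big[z\bmod F>F/2\big].
\]

\paragraph{Implementation of Neural Network.}
The functions $\phi^{(k)}$ are independent copies of the following random map $\phi:U\to\{0,1\}^m$.
\begin{enumerate}
\item Draw $a_1,\dots,a_m\in[F]^m$ and $b_1,\dots,b_m\in[F]$ uniformly and independently.
\item On input $x$, output $\phi(x)=\big(\rho(\langle a_i,x\rangle+b_i)\big)_{i=1}^m$.
\end{enumerate}

\paragraph{Correctness of Construction.}
Our goal is the following statement.

\begin{lemma}\label{lem:success}
Every iteration $k\ge1$ is successful with failure probability $p$.
\end{lemma}

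It will follow from two applications of the next lemma.

\begin{lemma}\label{lem:separate}
If $X\ne Y$ are multisets of at most $n$ elements of $U$ each, then
\[
\BP\Big[\sum_{x\in X}\phi(x)=\sum_{x\in Y}\phi(x)\Big]\le p/2.
\]
\end{lemma}

\begin{proof}
Let $\delta(x)$ be the multiplicity of $x$ in $X$ minus its multiplicity in $Y$. Let $Z$ be the support of $\delta$ and $s=|Z|$, so that $1\le s\le 2n$. The coordinates of the difference between the two sums are $m$ independent copies of
\[
D(a,b)=\sum_{x\in Z}\delta(x)\,\rho(\langle a,x\rangle+b),
\]
with $a\in[F]^m$ and $b\in[F]$ uniform. As $(8/9)^m\le e^{-m/9}\le p/2$, it suffices to show that $\BP[D(a,b)\ne0]\ge1/9$.

The residues $y_x=(\langle a,x\rangle+b)\bmod F$ are uniform and pairwise independent, because for distinct $x,x'\in U$ the vectors $(x,1)$ and $(x',1)$ are linearly independent modulo the prime $F>n$.

Put $r=\lceil F/(6s)\rceil$ and $q=2r/F$. Then $1/3\le sq\le 1/3+2s/F\le2/3$, and in particular $r\le F/3$. Say that $x\in Z$ \emph{flips} if $\rho(y_x+r)\ne\rho(y_x)$. The two values of $\rho$ split the cycle of residues into two arcs, of lengths $(F\pm1)/2\ge r$. So $x$ flips exactly when $y_x$ is among the last $r$ residues of one of these arcs, which has probability $q$. By pairwise independence and a union bound, a given $x$ is the only point to flip with probability at least $q-(s-1)q^2$. Hence
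\[
\BP[\text{exactly one point flips}]\ge sq(1-sq)\ge 2/9 .
\]
If $x$ is the only point to flip, then $D(a,b+r)-D(a,b)=\pm\delta(x)\ne0$, so at least one of $D(a,b)$ and $D(a,b+r)$ is nonzero. These two variables have the same distribution, since $b$ is uniform modulo $F$ and independent of $a$. Therefore $2\,\BP[D(a,b)\ne0]\ge2/9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
Equal multisets have equal sums and thus give equal labels, which is the first condition of Definition~\ref{def:success}. For the second, note that $\phi^{(k)}$ is independent of its inputs. Lemma~\ref{lem:separate}, applied to singletons, therefore shows that
\begin{equation}\label{eq:hash}
\text{given }\ \cS_u^{(k)}\ne\cS_v^{(k)},\ \text{ we have }\ h_u^{(k)}=h_v^{(k)}\ \text{ with probability at most } p/2.
\end{equation}
If $k=1$, distinct multisets of all-ones vectors have distinct sums, and we are done.

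For $k\ge2$, let $X=\{\cS_w^{(k-1)}:w\in\cN(u)\}$ and $Y=\{\cS_w^{(k-1)}:w\in\cN(v)\}$. These multisets are independent of $\phi^{(k-1)}$, which maps them elementwise to $\cH_u^{(k-1)}$ and $\cH_v^{(k-1)}$. Given $X\ne Y$, Lemma~\ref{lem:separate} shows that $\cS_u^{(k)}=\cS_v^{(k)}$ with probability at most $p/2$. Together with~\eqref{eq:hash}, this gives
\[
\BP\big[h_u^{(k)}\ne h_v^{(k)}\big]\ \ge\ (1-p)\,\BP[X\ne Y]\ \ge\ (1-p)\,\BP\big[\cH_u^{(k-1)}\ne\cH_v^{(k-1)}\big].
\]
The event on the left is contained in the event on the right, so this is the required bound on the conditional probability.
\end{proof}

\paragraph{Complexity of the GNN.}
The only nonlinear part of $\phi$ is $\rho$, which we compute by long division in base $B$, one digit per layer. The formulas are in Appendix~\ref{app:division}.

\begin{lemma}\label{lem:division}
For integers $B\ge2$ and $L\ge1$, there is an explicit ReLU network of depth $L+1$, with fewer than $2B$ units per layer, that computes $\rho(z)$ for all integers $0\le z<B^LF$. Its weights and biases, and the values of its units on these inputs, are integers of absolute value at most $B^LF$.
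\end{lemma}

Let $Q=mn+1=O(n\log n)$, so that $0\le\langle a_i,x\rangle+b_i<QF$ for all $x\in U$. Given an integer $t\ge1$, take $B=\lceil Q^{1/t}\rceil\ge2$ and $L=\lceil\log_BQ\rceil$. Then $L\le t$, $L=O(\log n)$ and $Q\le B^L\le Q^2$. We compute $\phi$ with $m$ parallel copies of the network of Lemma~\ref{lem:division}, absorbing the affine map $x\mapsto\langle a_i,x\rangle+b_i$ into the first layer of the $i$th copy. The costs are as follows.
\begin{enumerate}
\item The depth is $L+1\le t+1$.
\item The number of hidden units is at most $2B(L+1)m=O(Q^{1/t}\log^2n)$.
\item All weights, biases and unit values are integers of absolute value $O(Q^2F)=\poly(n)$.
\end{enumerate}
For $t=\lceil\log_2Q\rceil$ we have $B=2$. In that case the $O(m)$ units of the first layer have $m$ inputs each and all other units have $O(1)$ inputs, so there are $O(\log^2 n)$ nonzero parameters. Combining these bounds with Lemma~\ref{lem:success} proves the theorem of~\cite{aamand} in the following form.

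\begin{theorem}\label{thm:main}
For every constant $c>0$, there is an explicit distribution over ReLU networks $\phi$, depending only on $n$ and $c$, such that the GNN using an independent sample in each iteration performs every WL iteration successfully with failure probability $n^{-c}$. All labels lie in $\{0,1\}^{O(\log n)}$. The network $\phi$ has depth $O(\log n)$, has $O(\log^2n)$ hidden units and nonzero parameters, and uses $O(\log n)$ bits of precision. For every integer $t\ge1$, the same function can also be computed, with $O(\log n)$ bits of precision, in depth at most $t+1$ with
\[
O\big((n\log n)^{1/t}\log^2n\big)=n^{O(1/t)}\polylog(n)
\]
hidden units.
\end{theorem}

\begin{remark}\label{rem:arbitrary}
If the incoming labels are fixed arbitrarily, summing may lose information before any combine function is applied: $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ have the same sum. To start from arbitrary labels in $U$, such as node features, pass each label through an independent copy of $\phi$ before summing. Lemma~\ref{lem:separate} and~\eqref{eq:hash} then show that any two distinct neighborhood multisets receive distinct new labels with probability at least $1-p$.
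\end{remark}

\appendix

\section{Omitted Proof of Section~\ref{sec:intro}}

The following union bound also appears in~\cite{aamand}. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:union}
Suppose that iterations $1,\dots,T$ are successful with failure probability $p$. Then on any fixed graph, with probability at least $1-n^2Tp$, the labelings $h^{(k)}$ and $\ell^{(k)}$ induce the same partition of the nodes for all $k\le T$.
\end{proposition}

\begin{proof}
There are at most $n^2T$ triples $(u,v,k)$ with $1\le k\le T$. So with the stated probability, all of them satisfy $h_u^{(k)}=h_v^{(k)}\iff\cH_u^{(k-1)}=\cH_v^{(k-1)}$. This is the rule defining the WL partitions. Both initial labelings are constant, so the claim follows by induction on $k$.
\end{proof}

\section{Omitted Proof of Section~\ref{sec:construction}}\label{app:division}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
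For integers $z$ and $\theta$,
\[
\mathbf 1[z\ge\theta]=\ReLU(z-\theta+1)-\ReLU(z-\theta).
\]
For integers $M\ge1$ and $0\le z<BM$,
\[
z\bmod M=\ReLU(z)-M\sum_{j=1}^{B-1}\mathbf 1[z\ge jM].
\]
Thus one hidden layer with $2B-1$ units reduces such a $z$ modulo $M$. Apply this for $M=B^{L-1}F,\dots,BF,F$ in turn. Each step preserves the residue modulo $F$ and leaves a number in the range required by the next step, so after $L$ layers we have $z\bmod F$. One more layer, with two units, compares this number with $\theta=(F+1)/2$ and yields $\rho(z)$.

Each unit reads the current remainder with coefficient $1$. After substituting the expression for that remainder in terms of the previous layer, every weight is therefore $\pm1$ or $\pm M$ for one of the moduli $M$ above. All thresholds lie between $1$ and $B^LF$, and all remainders lie between $0$ and $B^LF$. This bounds the biases and the unit values.
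\end{proof}

\end{document}
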